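# The Worst-Case Rank Is Hard to Find Even When All Comparisons Agree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust decisions under rank uncertainty require the worst rank in a likelihood ball around an estimate. We ask whether this step is tractable once estimation itself is easy. We consider a linear payoff, equally spaced values, and one comparison per pair. If all comparisons agree, the task is to maximize a position-weighted sum of $n$ numbers with at most $D$ adjacent swaps. We prove that it is strongly NP-hard for every efficiently computable radius between $n^\epsilon$ and $(1-\epsilon)\binom n2$. Unless NP $\subseteq$ BPP, it remains intractable over a corresponding range of radii on random noisy data, where maximum likelihood estimation takes polynomial time. For consistent data we give a polynomial-time approximation scheme for the worst-case loss. No fully polynomial scheme exists unless P $=$ NP.

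**Keywords:** robust optimization, rank aggregation, Kendall distance, computational complexity.

## 1 Introduction

The payoff of a decision often depends on a rank that is known only through pairwise comparisons. Zeng et al. (2022) model such decisions as

$$\max_{\boldsymbol x\in\mathcal G}\ \min_{\pi\in U_D}\ h(\pi(\boldsymbol v),\boldsymbol x).\tag{1}$$

Candidate $a$ receives the decision $x_a$ and the value $v_{\pi(a)}$ attached to its position. The set $U_D$ contains the ranks whose likelihood score is within $D$ of the maximum. Their constraint generation algorithm repeatedly solves the inner minimization, called the *separation problem*, by integer programming. They prove finite convergence.

The obvious explanation for using integer programming is that the data may contain cycles, which make even the maximum likelihood rank hard to compute. Is that the only obstacle? Suppose that $h$ is linear, that the values are equally spaced, and that all comparisons agree with one order. Estimation is then trivial. Minimizing $h$ over all ranks is just sorting, and the separation problem is sorting with a limited number of adjacent swaps.

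We obtain three results for linear payoffs and equally spaced values, with each pair compared once.

1. Separation is strongly NP-hard on consistent data, for any efficiently computable radius from $n^\epsilon$ to $(1-\epsilon)\binom n2$. If comparisons are independently correct with a fixed probability $p\in(1/2,1)$, it is hard under randomized reductions, with the upper limit multiplied by $2p-1$ (Theorem 1).

2. On consistent data, the worst-case loss has a polynomial-time approximation scheme (PTAS) that never exceeds the radius (Theorem 2). Unless P $=$ NP, it has no fully polynomial scheme.

3. The integrated problem (1) is NP-hard under Turing reductions for allocating a budget among bidders, again on consistent data (Corollary 1).

After reviewing earlier work in Section 2 and fixing notation in Section 3, we treat hardness in Section 4 and approximation in Section 5. Applications and open questions follow in Sections 6 and 7.

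## 2 Related Works

### 2.1 Rank Aggregation

Maximum likelihood ranking is the feedback arc set problem in tournaments. It is NP-hard (Alon 2006) and has a PTAS (Kenyon-Mathieu and Schudy 2007). Under independent noise of fixed strength, Braverman and Mossel (2008) solve it exactly in polynomial time with high probability. These results concern the center of $U_D$, whereas we optimize a second objective over the whole set.

Kemeny aggregation of two rankings is trivial, and Peters (2026) and Madarasi (2026) prove that three rankings make it NP-hard. Our Proposition 1 shows that one ranking together with one vector of scores is already hard to aggregate. Representing vertices by large blocks of identical candidates and edges by single candidates is a device also used by Peters (2026). Weighted items appear earlier in the hardness proof for offline list update (Ambühl 2000). Our difficulty is that, apart from its place in the list, each candidate has only one number with which to control all of its pairwise interactions.

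Zwicker (2016) traces the hardness of aggregation to the cyclic component of the pairwise weights. In Proposition 1 that component is the same for all instances of a given size, namely that of a single linear order.

### 2.2 Optimization with Limited Reordering

Bold and Goerigk (2020) minimize the same linear objective when a bounded number of *disjoint* pairs may exchange positions. They solve that problem by linear programming. Ferrara et al. (2026) use adjacent swaps to make a ranking fair. Their greedy method is optimal for unit swap costs, and for weighted costs their guarantee depends on the spread of the weights. To our knowledge, neither hardness nor a PTAS was known for a linear objective under a budget of adjacent swaps. Our PTAS uses the shifting technique of Hochbaum and Maass (1985) as one of its steps.

## 3 Problem Formulation

Label the candidates so that the true rank is the identity. Our hardness results therefore apply even to algorithms that know the true rank. For $a<b$, let $S_{ab}=1$ if $a$ wins the comparison and $S_{ab}=-1$ otherwise. The score and the uncertainty set of Zeng et al. (2022) are

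$$L(\pi)=\sum_{a<b}S_{ab}\,I[\pi(a)<\pi(b)],\qquad U_D=\{\pi:L(\hat\pi)-L(\pi)\le D\},$$

where $\hat\pi$ maximizes $L$. The $S_{ab}$ are independent with $\mathbb P(S_{ab}=1)=p$. The data are *consistent* when $p=1$.

Let $\mathrm{Inv}(\pi)=\{(a,b):a<b,\ \pi(a)>\pi(b)\}$ and $\mathrm{inv}(\pi)=|\mathrm{Inv}(\pi)|$. For consistent data, $U_D=\{\pi:\mathrm{inv}(\pi)\le D\}$.

We take $v_j=n+1-j$ and $h=\pi(\boldsymbol v)^T\boldsymbol x$, and call $x_a$ the *weight* of $a$. The *loss* caused by $\pi$ is

$$g(\pi)=\boldsymbol v^T\boldsymbol x-\pi(\boldsymbol v)^T\boldsymbol x=\sum_a x_a(\pi(a)-a)=\sum_{(a,b)\in\mathrm{Inv}(\pi)}(x_a-x_b).\tag{2}$$

The last equality holds because $\pi(a)-a$ is the number of inversions $(a,\cdot)$ minus the number of inversions $(\cdot,a)$. The separation problem is

$$F=\max_{\pi\in U_D}g(\pi).\tag{3}$$

Any other nonconstant equally spaced values give the same problem after an affine change of the weights.

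**Example 1.** *Let the data be consistent and $\boldsymbol x=(4,2,0,5,8,5)$. For $D=1$, the worst rank swaps the last two candidates and loses $3$. A second greedy swap raises the loss to $5$. For $D=2$, however, the worst rank moves the first candidate down two places and loses $6$.*

## 4 Hardness of the Separation Problem

We first replace the budget by a unit price per inversion and study

$$\Phi(\pi)=g(\pi)-\mathrm{inv}(\pi)=\sum_{(a,b)\in\mathrm{Inv}(\pi)}(x_a-x_b-1).\tag{4}$$

The proofs for this section are in the Electronic Companion.

### 4.1 Blocks and Graphs

A *block* $a$ of *mass* $m_a$ consists of $m_a$ consecutive candidates of equal weight $x_a$. The initial order of the blocks is the *reference order*. If blocks are kept intact, an inverted pair of blocks contributes $m_am_b(x_a-x_b-1)$ to $\Phi$.

**Lemma 1.** *Some maximizer of $\Phi$ keeps every block contiguous and internally in its initial order.*

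Call a graph on $\{1,\dots,K\}$ *admissible* if its edge set is given as $E_1\cup E_2$ with the following properties. Every edge of $E_1$ has the form $(k,k+1)$. The edges $(j,k)$, $j<k$, of $E_2$ are listed so that both endpoints are nondecreasing. Write $\alpha(G)$ for the independence number.

**Lemma 2.** *Given an admissible graph $G$ and an integer $\nu$, it is NP-hard to decide whether $\alpha(G)\ge\nu$.*

### 4.2 The Penalized Problem

Let $G$ be admissible with $K\ge2$. Put $A=4K$ and $T=K^\beta$, where $\beta$ is a sufficiently large absolute integer. The notation $O^*(\cdot)$ hides a power of $K$ that does not depend on $\beta$. We use four kinds of blocks.

| Block | Type | Mass | Weight |
|---|---|---|---|
| $P_k$, $1\le k\le K$ | heavy | $kT^3$ | $1+(2k-1)/T$ |
| $Q_k$, $1\le k\le K$ | heavy | $AT^3$ | $2k/T$ |
| $u_k$, $1\le k\le K$ | light | $T$ | see (7) |
| $e\in E_2$ | light | $1$ | see (7) |

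**Reference order.** The blocks $u_k$ come first, with $u_{k+1}$ before $u_k$ exactly when $(k,k+1)\in E_1$. To arrange this, add each new block at the front or at the back.

Next, go through the list $E_2$. For $e=(j,k)$, append the unlisted $P_i$ with $i\le k$, then the unlisted $Q_i$ with $i<j$, and then $e$. Finally append the remaining $P_i$ and then the remaining $Q_i$. Heavy blocks of each kind are always appended by increasing index.

In this order $P_i$ precedes $Q_i$. By admissibility, the heavy blocks preceding $e=(j,k)$ are exactly $P_1,\dots,P_k$ and $Q_1,\dots,Q_{j-1}$.

**Weights of light blocks.** Put $y_a(b)=x_b+1$ if $b$ follows $a$ in the reference order, and $y_a(b)=x_b-1$ otherwise. Moving $a$ from just before $b$ to just after $b$ changes $\Phi$ by

$$m_am_b\,(x_a-y_a(b)).\tag{5}$$

The *span* of $u_k$ is $(P_k,Q_k)$. The span of $e=(j,k)$ is $(Q_j,P_{j+1},\dots,Q_{k-1},P_k)$. For a light block $a$, let $M_a$ be the mass of its span and $\bar x_a$ the mass-weighted mean of $y_a$ over its span. Define

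$$J_k=T^2(1+\bar x_{u_k}-\bar x_{u_{k+1}})\ \text{ for }(k,k+1)\in E_1,\qquad c_{ie}=T(1+\bar x_e-\bar x_{u_i}),\tag{6}$$

and $J_k=0$ for all other $k$. Finally, with $e=(j,k)$, set

$$x_a=\bar x_a+\frac{f_a}{m_aM_a},\qquad f_{u_i}=\frac T4-J_i,\qquad f_e=-\sum_{j<i\le k}c_{ie}.\tag{7}$$

In an optimal order, the heavy blocks settle as $P_1Q_1P_2Q_2\cdots P_KQ_K$, and each light block sits at one of the two ends of its span. Placing $u_k$ at the right end selects vertex $k$. The interactions among light blocks then penalize the edges with both endpoints selected.

**Proposition 1.** *From $(G,\nu)$ one can compute in polynomial time a threshold $\tau$ and $N\ge K$ weights in $[0,2]$, with a common denominator at most $N^2$, such that $\Phi^*=\max_\pi\Phi(\pi)$ satisfies*

$$\Phi^*\ge\tau+1\ \text{ if }\alpha(G)\ge\nu,\qquad \Phi^*\le\tau-1\ \text{ otherwise}.$$

### 4.3 From a Price to a Radius

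To return to (3), we add candidates on which unused budget earns exactly one unit per swap. We also replicate the hard instance until its gap exceeds the noise in the data.

**Theorem 1.** *Fix rational numbers $p\in(1/2,1]$ and $\epsilon\in(0,1)$. Let $D=D(n)$ be computable in time polynomial in $n$, and suppose that for all large $n$,*

$$n^\epsilon\le D(n)\le(1-\epsilon)(2p-1)\binom n2 .$$

*(i) If $p=1$, computing $F$ is NP-hard even for nonnegative integer weights bounded by a polynomial in $n$.*

*(ii) If $p<1$, then unless NP $\subseteq$ BPP, no polynomial-time algorithm returns $F$ for every nonnegative integer vector $\boldsymbol x$ with probability at least $2/3$. The probability is over the data and the algorithm's own random choices.*

In (i), $F$ is a polynomially bounded integer, so a fully polynomial approximation scheme would imply P $=$ NP. The data in (ii) are those on which Braverman and Mossel (2008) find $\hat\pi$ in polynomial time.

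## 5 An Approximation Scheme for Consistent Data

Let $p=1$, let $\boldsymbol x$ be integral, and let $1\le D\le\binom n2$ be an integer. Rounding the weights to a constant number of levels is insufficient, since their range can be far larger than the average loss $F/D$ per swap. We show instead that only a constant number of levels need to be tracked at any one position.

Let $1/\epsilon\ge2$ be an integer, and put

$$\bar\Lambda=(8/\epsilon)^{1/\epsilon},\qquad B=2\bar\Lambda^2/\epsilon^2,\qquad \ell=D/\epsilon .$$

For a *shift* $\theta\in\{0,\dots,\ell-1\}$, cut the list into *chunks* after every candidate congruent to $\theta$ modulo $\ell$. For a *width* $\omega>0$, the *class* of $a$ is $\lfloor x_a/\omega\rfloor$. A rank is *tame* if:

- it lists the chunks one after another, in their initial order;
- candidates with the same chunk and class keep their initial order;
- within a chunk, no candidate precedes one whose class is lower by more than $B$.

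**Lemma 3.** *Suppose that $D\ge\bar\Lambda$, $F>0$, and $\epsilon F/(2D)<\omega\le\epsilon F/D$. For some shift, $U_D$ contains a tame rank with loss at least $(1-12\epsilon)F$.*

The proof, given in the Electronic Companion, releases a small part of the budget and uses it to remove all steep drops in weight.

**Theorem 2.** *For consistent data, a rank $\pi\in U_D$ with $g(\pi)\ge(1-\epsilon)F$ can be found deterministically in time $n^{\epsilon^{-O(1/\epsilon)}}$ times a polynomial in the input length.*

*Proof.* If $D<\bar\Lambda$, enumerate all sequences of at most $D$ adjacent swaps. If $\boldsymbol x$ is nondecreasing, return the identity. Otherwise $1/D\le F/D\le\max_ax_a-\min_ax_a$. We may therefore try every shift and polynomially many powers of two for $\omega$, one of which satisfies the condition of Lemma 3.

Consider the candidates in a proper prefix of a tame rank. In the first unfinished chunk, let $c$ be the lowest unfinished class. The prefix contains all earlier chunks and nothing from later ones. From this chunk it contains every class below $c$, nothing above class $c+B$, and an initial segment of each of the classes $c,\dots,c+B$. Including the full set, there are at most $(n+1)^{B+2}$ sets of this form.

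Appending $a$ to a prefix $Z$ adds $|\{b\in Z:b>a\}|$ inversions. It adds $x_a(|Z|+1-a)$ to the sum over candidates in (2). Dynamic programming over pairs (prefix, number of inversions) thus finds a member of $U_D$ whose loss is at least that of every tame member. Apply Lemma 3 and rescale $\epsilon$. $\square$

**Remark** Suppose that constraint generation uses this algorithm and stops when the returned rank is not violated. The master value is at least the robust optimum. At termination it is also at most $\boldsymbol v^T\boldsymbol x-(1-\epsilon)F$. Hence the worst-case payoff of the final decision is within $\epsilon F$ of optimal, where $F$ is that decision's worst-case loss.

## 6 Applications

**Budget allocation among bidders.** Consider the advertising model of Zeng et al. (2022) with a linear response in place of the logarithmic one. Given positive rational bids $b_a$, the publisher solves

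$$V(\boldsymbol b)=\max_{\boldsymbol x\ge0,\ \sum_ax_a=1}\ \ \min_{\pi\in U_D}\ \sum_ab_av_{\pi(a)}x_a .$$

The next result shows that replacing constraint generation by another method does not remove the difficulty.

**Corollary 1.** *For consistent data and $D$ as in Theorem 1, computing $V(\boldsymbol b)$ is NP-hard under Turing reductions.*

*Proof.* Let $\mathcal P=\mathrm{conv}\{\pi(\boldsymbol v):\pi\in U_D\}$ and $\mathcal Q=(\mathcal P+\mathbb R_+^n)\cap[0,n+2]^n$. By the minimax theorem, $V(\boldsymbol b)=\min_{\boldsymbol z\in\mathcal P}\max_ab_az_a$. A point $\boldsymbol y$ therefore lies in $\mathcal Q$ exactly when $\boldsymbol y\in[1,n+2]^n$ and $V(1/y_1,\dots,1/y_n)\le1$. So $V$ gives a membership oracle for $\mathcal Q$.

Given a membership oracle for a convex body, a ball inside it, and a ball containing it, a linear function can be minimized over the body to any additive accuracy in oracle-polynomial time (Grötschel et al. 1988, Section 4.3). This applies because $[n,n+2]^n\subseteq\mathcal Q\subseteq[0,n+2]^n$. For integral $\boldsymbol x\ge0$, the minimum of $\boldsymbol x^T\boldsymbol y$ over $\mathcal Q$ is the integer $\boldsymbol v^T\boldsymbol x-F$. Theorem 1(i) completes the proof. $\square$

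**Rescheduling with adjacent swaps.** If $x_a$ is the processing time of job $a$ on a single machine, then $\pi(\boldsymbol v)^T\boldsymbol x$ is the total completion time. Finding the best schedule within $D$ adjacent swaps of a given one is therefore strongly NP-hard, and the achievable improvement has a PTAS. With disjoint swaps the problem is polynomial (Bold and Goerigk 2020).

## 7 Conclusion

For linear payoffs and equally spaced values, finding the worst rank in a likelihood ball is hard even when estimating the rank is easy. On consistent data, the worst-case loss can still be approximated within any fixed factor in polynomial time.

Two questions remain open. We do not know whether the PTAS extends to noisy data. Our reduction also uses weights that are not monotone along the estimated rank, so it does not settle symmetric decision problems such as the case of equal bids.

## A Electronic Companion

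### A.1 Proofs

**Lemma 1**

*Proof.* Take a maximizer and a block, and fix the relative order of all other candidates. A member's contribution against these candidates depends only on the gap it occupies, through the same function for every member. Pairs inside the block contribute at most zero.

Move all members, in their initial order, to the best gap occupied by one of them. This does not decrease $\Phi$, and it splits no block that was already contiguous. Repeat for every block. $\square$

**Lemma 2**

*Proof.* Independent set is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977). Such a graph can be drawn in polynomial time on a square grid of polynomial size, with vertices at grid points and edges as internally disjoint grid paths (Valiant 1981; Tamassia and Tollis 1989).

Scale the drawing by three. On each path of even length, choose one scaled unit segment and replace its middle step by

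$$(3a+1,3b)\to(3a+2,3b+1)\to(3a+2,3b)$$

if it is horizontal, or by

$$(3a,3b+1)\to(3a+1,3b+2)\to(3a,3b+2)$$

if it is vertical. The added points are distinct and lie off the scaled grid lines. Every edge is now subdivided an even number of times, and each double subdivision raises the independence number by exactly one (Poljak 1974).

Suppose the drawing lies in $\{0,\dots,W-1\}^2$. Add the unused points as isolated vertices, and give $(a,b)$ the number $1+a+Wb$. The independence number has changed by a known amount, and every edge joins numbers that differ by $1$, $W$, or $W+1$. Put the first kind in $E_1$. The remaining edges, sorted lexicographically, have both endpoints nondecreasing. $\square$

**Proposition 1**

*Proof.* For $e=(j,k)$, let $\iota=(j+k+1)/2$ and $\rho=A/(A+\iota)\in[4/5,1]$. Up to $O^*(1/T)$, the reference order gives

$$y_{u_k}(P_i)=2,\quad y_{u_k}(Q_i)=1,\quad y_e(P_i)=\begin{cases}0,&i\le k,\\2,&i>k,\end{cases}\quad y_e(Q_i)=\begin{cases}-1,&i<j,\\1,&i\ge j.\end{cases}$$

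To the same accuracy, $\bar x_{u_k}=1+k/(A+k)\in[1,6/5]$ and $\bar x_e=\rho$. For large $\beta$, (6) and (7) therefore imply

$$c_{ie}\ge T/2,\qquad J_k\ge T^2/2\ \text{ on }E_1,\qquad |x_a-\bar x_a|=O^*(T^{-2}).\tag{8}$$

All weights lie in $[0,2]$. By Lemma 1, it suffices to consider an optimal order of intact blocks.

*Step 1: the heavy blocks appear as $P_1Q_1\cdots P_KQ_K$.* We check that every heavy pair prefers this order.

- Inverting two $P$-blocks or two $Q$-blocks has coefficient below $-1$ in (4).
- If $P_i$ precedes $Q_k$ in the reference order, inverting them has coefficient $(2i-2k-1)/T$. This is at most $-1/T$ for $i\le k$ and at least $1/T$ for $i>k$.
- If $Q_k$ precedes $P_i$, then $i>k$, and inverting them has coefficient below $-1$.

Any other order of the heavy blocks thus loses at least $T^5$. All pairs involving a light block together contribute only $O^*(T^4)$, which proves the claim.

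*Step 2: each light block lies at an end of its span.* By (5), the interaction of a light block $a$ with the heavy blocks is a constant plus

$$m_a\sum_{b\text{ heavy, placed before }a}m_b(x_a-y_a(b)).\tag{9}$$

We measure (9) in units of $m_aT^3$, and ignore errors of $O^*(1/T)$ in these units.

For $a=u_k$, passing $P_i$ adds $-iA/(A+k)\le-4/5$. Passing both $P_i$ and $Q_i$ adds $(k-i)A/(A+k)$. This is at least $4/5$ for $i<k$, zero for $i=k$, and at most $-4/5$ for $i>k$. The two ends of the span therefore beat every other gap by at least $4/5$.

For $a=e=(j,k)$, passing any block before the span adds at least $4/5$. Passing any block after it adds at most $-4/5$. Inside the span, passing a $Q$-block adds $-\rho\iota\le-4/5$, and passing $P_i$ adds $\rho i$. Relative to the left end, the value just after $P_q$ is

$$\rho\sum_{i=j+1}^q(i-\iota)=\frac\rho2(q-j)(q-k).$$

This is zero for $q=k$ and at most $-2/5$ for $j<q<k$.

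Consequently, moving a misplaced light block to an end of its span increases (9) by at least $T^3/3$. All pairs of light blocks together contribute only $O^*(T^2)$, so no light block is misplaced.

*Step 3: the remaining choices encode independent sets.* Let $z_k=1$ if $u_k$ is at the right end of its span and $z_k=0$ otherwise. Define $\zeta_e$ in the same way. By (7), expression (9) at the right end exceeds its value at the left end by exactly $f_a$.

In pairs of light blocks we may replace $x$ by $\bar x$, with total error $O^*(1)$ by (8). These pairs are of three kinds.

- Pairs of edge blocks contribute $O^*(1)$ in total.
- Vertex blocks appear by increasing index, except that $u_k$ and $u_{k+1}$ share a gap when $z_k=1$ and $z_{k+1}=0$. Placing $u_{k+1}$ first then gains $J_k$ if $(k,k+1)\in E_1$, and is harmful otherwise. With the best choices, these pairs contribute a constant plus $\sum_{(k,k+1)\in E_1}J_kz_k(1-z_{k+1})$.
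- A pair $(u_i,e)$ contributes $-c_{ie}$ if $u_i$ is placed after $e$, and zero otherwise. For $e=(j,k)$ the sum over $i$ is $-c_{je}z_j-\sum_{i>j}c_{ie}$ when $\zeta_e=0$. It is $-c_{ke}z_k-\sum_{i>k}c_{ie}$ when $\zeta_e=1$.

Let $\Phi_0$ be the value of any one order with $z=0$ and $\zeta=0$. After adding $\sum_kf_{u_k}z_k+\sum_ef_e\zeta_e$, the best value for given $(z,\zeta)$ is

$$\Phi_0+\frac T4\sum_kz_k-\sum_{(k,k+1)\in E_1}J_kz_kz_{k+1}-\sum_{e=(j,k)\in E_2}\big[(1-\zeta_e)c_{je}z_j+\zeta_ec_{ke}z_k\big]+O^*(1).$$

Optimize over $\zeta$. An edge with both endpoints selected then costs at least $T/2$, and every other edge costs nothing. Each selected vertex earns only $T/4$. Hence

$$\Phi^*=\Phi_0+\frac T4\,\alpha(G)+O^*(1).$$

The total mass $N$ satisfies $T^3\le N=O^*(T^3)$. Rounding the weights down to multiples of $T^{-6}$ changes every value of $\Phi$ by $O^*(1)$. The proposition follows with $\tau=\Phi_0+(\nu-\tfrac12)T/4$. $\square$

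**Theorem 1**

*Proof.* Take the instance of Proposition 1. We may assume that $N$ exceeds any constant depending on $p$, $\epsilon$, and the function $D$. Put $n=N^{\lceil10/\epsilon\rceil}$, $\mu=2p-1$, and $d=D(n)/\mu$, so that $d\ge N^{10}$. Let

$$s=\lfloor\epsilon\sqrt d/10\rfloor,\qquad R=\lfloor s/(2N)\rfloor,$$

and let $r$ be the largest integer with $\binom r2\le d-s^2/2$. The weight vector has four consecutive parts:

1. the given instance, with each candidate replaced by $R$ copies;
2. $s$ candidates of weight $3$, followed by $s$ of weight $2$;
3. $r$ candidates of weights $2r+1,2r-1,\dots,3$;
4. all remaining candidates, each of weight $n^4$.

The first three parts contain $n_0\le3s+r=O(\sqrt d)$ candidates. They fit, because $3s\le0.3\epsilon n$ and $r\le\sqrt{2d}+1\le(1-\epsilon/2)n+1$.

*The penalized optimum.* Consider orders of the first $n_0$ candidates. Inversions between different parts have negative coefficients in (4). Coefficients inside part 2 are $0$ or $-1$, and those inside part 3 are positive. By Lemma 1, the maximum of $\Phi$ is

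$$\Gamma=R^2\Phi^*+\Phi_3,$$

where $\Phi_3$ is the explicit value of reversing part 3.

Part 1 uses at most $s^2/8$ inversions. Part 2 can use any number from $0$ to $s^2$ without changing $\Phi$. Since $s^2/2\le d-\binom r2\le s^2/2+r\le s^2$, the maximum $\Gamma$ is attained with exactly $t$ inversions for every integer $t\in[d-s^2/4,\,d]$.

*The data.* Let $C(\pi)=\sum_{(a,b)\in\mathrm{Inv}(\pi)}S_{ab}$, so that $U_D=\{\pi:C(\pi)\le C(\hat\pi)+D\}$. Put $\eta=2n_0^{3/2}\sqrt{\log n_0}$. We use two events.

(a) Every order $\sigma$ of the first $n_0$ candidates satisfies $|C(\sigma)-\mu\,\mathrm{inv}(\sigma)|\le\eta$.

(b) The rank $\hat\pi$ inverts at most $\eta$ pairs between these candidates and part 4.

Both are certain if $p=1$. For $p<1$, Hoeffding's inequality shows that (a) fails with probability at most $2\,n_0!\,e^{-4n_0\log n_0}$. Braverman and Mossel (2008, Theorem 4) prove that, for fixed $p>1/2$, with probability $1-O(1/n)$ every maximizer of $L$ satisfies $\max_a|\hat\pi(a)-a|=O(\log n)$. Such a rank inverts $O(\log^2n)$ pairs across a given cut, which gives (b). So both events hold with probability $1-o(1)$, and we assume them below.

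Let $C_4$ be the minimum of $C$ over orders of part 4. Then

$$C_4-2\eta\le C(\hat\pi)\le C_4.\tag{10}$$

For the upper bound, leave the first $n_0$ candidates in place. For the lower bound, use (a) on pairs among them and (b) on pairs crossing the cut.

*Lower bound on $F$.* Let $t=\lfloor d-3\eta/\mu\rfloor$, which is at least $d-s^2/4$. Choose $\sigma$ with $\Phi(\sigma)=\Gamma$ and $t$ inversions, and follow it by an order of part 4 that attains $C_4$. By (a) and (10), this rank belongs to $U_D$. Therefore $F\ge\Gamma+t>0$.

*Upper bound on $F$.* A rank with an inversion across the cut has negative loss, because of the weight $n^4$. A worst rank thus consists of an order $\sigma$ of the first $n_0$ candidates followed by an order of part 4. By (10), $C(\sigma)\le D$, and then (a) gives $\mathrm{inv}(\sigma)\le d+\eta/\mu$. Therefore $F=\Phi(\sigma)+\mathrm{inv}(\sigma)\le\Gamma+d+\eta/\mu$.

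Together these bounds give

$$F=R^2\Phi^*+\Phi_3+d+O\big(d^{3/4}\sqrt{\log d}\big).$$

Since $R^2=\Omega(d/N^2)=\Omega(d^{4/5})$, comparing $F$ with $R^2\tau+\Phi_3+d$ decides whether $\alpha(G)\ge\nu$. Clearing the common denominator makes the weights nonnegative integers of size at most $n^5$.

For $p=1$ the reduction is deterministic, which proves (i). For $p<1$, sample the data and run the supposed algorithm. The answer is correct with probability at least $2/3-o(1)$, which proves (ii). $\square$

**Lemma 3**

*Proof.* The *Kendall distance* between two ranks is the number of pairs that they order differently. We use two elementary facts.

(F1) Exchanging the positions of an inverted pair lowers the number of inversions.

(F2) If two ranks order a pair differently, its positions in either rank differ by at most the Kendall distance. Indeed, each candidate between the two changes order with at least one of them.

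Call $x_a-x_b$ the *gain* of an inversion $(a,b)$, and call a rank *clean* if all its inversions have positive gain. Let $\pi_0$ be a worst rank with the fewest inversions. Exchanging an inverted pair of nonpositive gain does not lower $g$, so $\pi_0$ is clean by (F1).

*Step 1: cut into chunks.* By (F2), each $(a,b)\in\mathrm{Inv}(\pi_0)$ has $b-a\le D$. A uniformly random shift separates this pair with probability at most $\epsilon$. Let $\pi_1$ list the chunks in order, each arranged as in $\pi_0$. Its inversions are exactly the unseparated ones. So $\pi_1$ is clean and lies in $U_D$, and for some shift $g(\pi_1)\ge(1-\epsilon)F$.

*Step 2: choose a scale.* For $\Lambda=(8/\epsilon)^i$ with $1\le i\le1/\epsilon$, put $\gamma=\Lambda F/D$. The intervals $[\epsilon\gamma,6\gamma)$ are disjoint. Fix a $\Lambda$ for which the inversions of $\pi_1$ with gain in this interval have total gain at most $\epsilon F$. Let $s=\lceil D/\Lambda\rceil$. Since $8\le\Lambda\le D$,

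$$F/\gamma\le s\le2F/\gamma,\qquad 4s\le D.$$

*Step 3: release budget and remove steep drops.* Undo $\min\{4s,\mathrm{inv}(\pi_1)\}$ inversions by adjacent swaps. The result $\pi_2$ is clean and has at most $D-4s$ inversions.

Call two candidates in one chunk a *steep pair* if their positions differ by at most $s$ and the earlier weight exceeds the later one by at least $\gamma$. While a steep pair exists, exchange one whose distance $\delta$ is minimal.

By minimality, every candidate between the two has weight strictly between theirs. The exchange therefore changes $2\delta-1$ pairs, each from higher weight first to lower weight first. In a clean rank, a pair with the higher weight first is not inverted. So the exchange adds $2\delta-1$ inversions, removes none, preserves cleanness, and raises $g$ by at least $\gamma\delta$.

Let $\Sigma$ be the sum of the distances used so far. We claim that $\Sigma\le s$ throughout. If this holds before an exchange, then $\Sigma\le2s$ afterwards, so the new rank has at most $D$ inversions. Hence $\gamma\Sigma\le g\le F$, which gives $\Sigma\le s$ again.

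The process therefore ends at some $\pi_3\in U_D$ that has no steep pair and is within Kendall distance $6s$ of $\pi_1$.

At most $4s$ inversions of $\pi_1$ are missing from $\pi_3$. By (F2), each is a pair at distance at most $6s$ in one chunk of $\pi_3$, with the higher weight first. Its gain is less than $6\gamma$, because there are no steep pairs. Treating gains below $\epsilon\gamma$ separately and using Step 2, we get

$$g(\pi_3)\ge g(\pi_1)-4s\epsilon\gamma-\epsilon F\ge(1-10\epsilon)F.$$

*Step 4: sort within classes.* If $a$ precedes $b$ in one chunk of $\pi_3$, then

$$x_a-x_b<\gamma\lceil\ell/s\rceil\le\frac{\gamma\Lambda}{\epsilon}=\frac{\Lambda^2F}{\epsilon D}\le B\omega .$$

So the class of $a$ exceeds the class of $b$ by at most $B$.

Within each chunk, restore the initial order of each class on the positions that it occupies. The resulting rank $\pi_4$ is tame, and it lies in $U_D$ by (F1). Under the rounded weights $\omega\lfloor x_a/\omega\rfloor$, the ranks $\pi_3$ and $\pi_4$ have equal loss. By (2), rounding changes the loss of any member of $U_D$ by at most $\omega D\le\epsilon F$. Hence $g(\pi_4)\ge(1-12\epsilon)F$. $\square$
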